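# On the Approximability of the Discrete Witsenhausen Problem with Two- and Three-Valued Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the complexity of the discrete Witsenhausen problem depends on the noise. Olshevsky showed that, with $n$ initial states, the problem is NP-hard to approximate within $n^{2-\epsilon}$, by writing a graph into a noise distribution with up to $n^2$ values. We instead fix the law of the noise up to its amplitude and obtain a dichotomy. If the noise takes two values, the problem is NP-hard but has a polynomial-time approximation scheme. For every fixed law with three or more values, it is NP-hard to approximate within $n^{2/3-\epsilon}$. Noise uniform over three integers given in the input already makes it NP-hard to approximate within $n^{2-\epsilon}$.

## I. Introduction

Witsenhausen's counterexample [1] shows that a two-stage linear-quadratic problem can have a nonlinear solution when the second controller does not know what the first one saw. For Gaussian data there are constant-factor guarantees [2], asymptotically optimal finite models [3], and recently very sharp bounds at the benchmark parameters [4]. A separate line of work treats the distributions as inputs and restricts all variables to the integers [5]. Papadimitriou and Tsitsiklis [6] proved that this discrete problem is NP-complete. Olshevsky [7] proved that it is NP-hard to approximate within $n^{2-\epsilon}$ when there are $n$ initial states and at most $n^2$ noise values. He also gave an algorithm with ratio $|\mathcal X|^3|\mathcal Z|^4$, where $\mathcal X$ and $\mathcal Z$ are the supports of the state and the noise.

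In the reduction of [7], the graph enters only through the noise distribution. Noise in a control problem is usually much simpler: its shape is given and its amplitude is a parameter. This raises the question that we address here. *For which fixed noise laws can the discrete Witsenhausen problem be approximated?* To our knowledge, no hardness result was known for noise with a bounded number of values. Even for a coin flip, the best guarantee was the ratio $16n^3$ from [7].

We answer the question for every finitely supported law. With two noise values the problem is NP-hard, but a strategy within $1+\epsilon$ of optimal can be found in polynomial time, whatever the initial distribution, the amplitude and the bias of the coin. With three or more values, no ratio below a fixed power of $n$ is achievable unless $P=NP$. We also recover the exponent of [7] with three noise values in place of $n^2$.

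Our hard instances have nonuniform initial states, whereas those of [7] are uniform. As in [7], we force the second-stage cost to vanish by making errors expensive. Our algorithm uses the shifting technique of Baker [8] and of Hochbaum and Maass [9]. The obstacle to applying it is that solutions on neighboring pieces must be combined at a cost comparable to their own, which may be arbitrarily small. The main new step is a splicing lemma that does this for two-valued noise.

Section II gives the definitions and states the results. Section III proves NP-hardness for two values, Section IV proves inapproximability for three or more, and Section V gives the approximation scheme.

## II. Background

The first agent sees $X_0$ and moves the state to $T(X_0)$. The second agent sees $T(X_0)+Z$ and tries to cancel the state.

**Definition 1.** An instance consists of independent integer-valued random variables $X_0,Z$ with finite supports $\mathcal X,\mathcal Z$, and a constant $K>0$. All data are rational and written in binary. A strategy is a pair of maps $T,\delta:\mathbb Z\to\mathbb Z$, and its cost is
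$$\Phi(T,\delta)=E\big[(T(X_0)-X_0)^2+K\,(T(X_0)+\delta(T(X_0)+Z))^2\big].$$
We write $\Phi^*$ for the minimum cost and $n=|\mathcal X|$.

An algorithm need only output $T$ on $\mathcal X$ and $\delta$ on $T(\mathcal X)+\mathcal Z$.

Let $Z_0$ be a fixed integer-valued random variable with finite support $\mathcal Z_0$. The noise has *shape* $Z_0$ if $Z=LZ_0$, where the positive integer $L$ is part of the input. After rescaling, this is the problem in which the noise is exactly $Z_0$ and the states and controls are quantized with step $1/L$. If $|\mathcal Z_0|=1$, the optimal cost is zero. The following theorems cover all other cases.

**Theorem 2.** Fix $K>0$ and a shape with two values. Computing $\Phi^*$ is NP-hard, even when all numbers in the input are polynomially bounded. Unless $P=NP$, there is no fully polynomial-time approximation scheme.

**Theorem 3.** Fix $K>0$ and $\epsilon>0$.

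(a) For every fixed shape with at least three values, it is NP-hard to approximate $\Phi^*$ within a factor $n^{2/3-\epsilon}$.

(b) When $Z$ is uniform over three integers given in the input, it is NP-hard to approximate $\Phi^*$ within a factor $n^{2-\epsilon}$.

**Theorem 4.** There is an algorithm which, given $\epsilon\in(0,1]$ and any instance with $|\mathcal Z|=2$, returns a strategy of cost at most $(1+\epsilon)\Phi^*$. It runs in time $n^{O(1/\epsilon)}$ times a polynomial in the input length.

For a fixed shape, [7] achieves ratio $O(n^3)$. The best ratio in Theorem 3(a) therefore lies between two powers of $n$. We do not claim that the exponent $2/3$ is optimal.

We call the elements of $\mathcal X$ *states* and their possible destinations *sites*. The *price* of a site $t$ is $\pi_\delta(t)=K\,E[(t+\delta(t+Z))^2]$. Thus
$$\Phi(T,\delta)=\sum_{x\in\mathcal X}p_x f(x),\qquad f(x)=(T(x)-x)^2+\pi_\delta(T(x)),$$
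where $p_x$ is the probability of $x$. We allow the $p_x$ to be arbitrary positive weights, since normalizing them changes no ratio.

Two distinct sites *collide* if their difference lies in $\mathcal Z-\mathcal Z$. If no two sites of $T(\mathcal X)$ collide, some $\delta$ gives all of them price zero. If two of them collide and $Z=LZ_0$, then they are at least $L$ apart and can produce the same observation. One of them then incurs an error of at least $L/2$, so
$$\Phi(T,\delta)\ge K\,p_{\min}\,q_{\min}\,L^2/4, \tag{1}$$
where $p_{\min}$ is the least weight and $q_{\min}$ is the least probability of a noise value.

## III. Proof of Theorem 2

We begin with a form of satisfiability suited to the geometry of two-valued noise.

**Definition 5.** A *grid formula* consists of finitely many *active* points $(i,j)\in\mathbb Z^2$, each carrying a Boolean variable $v_{i,j}$, and finitely many unit *cells*. The cell $[i,i+1]\times[j,j+1]$ stands for the clause
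$$v_{i,j}\vee v_{i,j+1}\vee\neg v_{i+1,j}\vee\neg v_{i+1,j+1},$$
with the literals of inactive corners omitted.

**Lemma 6.** Satisfiability of grid formulas is NP-hard. This holds even if the coordinates are polynomially bounded, each clause has at most three literals, and each variable occurs at most three times.

*Proof.* We reduce from planar monotone rectilinear 3-SAT, which is NP-complete [10]. In that problem each clause has at most three literals, all positive or all negative. The formula comes with a crossing-free drawing in which the variables lie along a line, the positive clauses lie on one side, and the negative clauses lie on the other. Each clause is joined to its variables by legs perpendicular to the line. In particular, the legs of two clauses on the same side do not interleave.

Place the variables in order in column $i=0$, three rows apart. We grow wires to the right, one column at a time. A *step* from $(i,j)$ to $(i+1,j')$, where $|j'-j|\le1$, activates the new point and adds a cell having both points as corners. If the other two corners are inactive, its clause says $v_{i+1,j'}\Rightarrow v_{i,j}$. Each variable with a positive occurrence starts a wire with a horizontal step. We use three further operations.

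- A *split* consists of the steps $(i,j)\to(i+1,j\pm1)\to(i+2,j\pm2)$.
- A *join* consists of the steps $(i,j-1)\to(i+1,j)$ and $(i,j+2)\to(i+1,j+1)$, followed by the cell with active corners $(i+1,j)$, $(i+1,j+1)$ and $(i+2,j)$.
- An *end* is a cell whose only active corner is the last point of a wire, on its left side. It forces that point to be true.

Except for the two branches of a split or join, we keep wires at least three rows apart. Each cell then has only the intended active corners. By shifting wires one at a time, we can make room for a split, or bring neighboring wires to distance three, in polynomially many steps.

First split until there is one wire for each positive leg. Since legs do not interleave, the wires of some clause are consecutive. Join them, end the resulting wire, and repeat. A point on a wire can be true only if one of the original variables feeding it is true. Conversely, giving each point the value of this disjunction satisfies all steps and joins. So the right half-plane enforces exactly the positive clauses.

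Reflecting $i\mapsto-i$ and negating all variables preserves the form of the clauses in Definition 5. The mirror construction therefore enforces the negative clauses on the left. ∎

*Proof of Theorem 2.* Let the two values of $Z_0$ differ by $d$, and write $(c,r)$ for the site $c+rdL$. Given a grid formula, create the following states.

- For each active point $(i,j)$, put a state of weight 1 at $(4i,3j)$ and a state of weight 2 at $(4i,3j+1)$.
- For each inactive corner $(i,j)$ of a cell, put states of weight 1 at $(4i\pm1,3j)$.
- For each cell with lower left corner $(i,j)$, put states of weight 1 at $(4i+2,3j+1)$ and $(4i+2,3j+2)$.

The first and third rules create disjoint colliding pairs, say $m$ in all. Choose a polynomially bounded $L$ that exceeds the width of the construction by more than two and makes the bound (1) at least $m+1$. Sites within distance one of the states then collide exactly when they lie in the same column and in consecutive rows.

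Consider a strategy of cost less than $m+1$. It has no collisions, so it moves a state in each of the $m$ pairs. Its transportation cost is an integer. Hence in each pair exactly one state moves, that state has weight 1 and moves by one, and nothing else moves.

Declare $v_{i,j}$ true if the state at $(4i,3j)$ moves left, and false if it moves right. The pair belonging to a cell has four possible moves, one towards each corner. The move to $(4i+1,3j+1)$ avoids a collision exactly when $(4i+1,3j)$ is unoccupied, that is, when $(i,j)$ is active and $v_{i,j}$ is true. In the same way, the other three moves correspond to the other three literals. No other collisions can occur.

Thus $\Phi^*=m$ if the formula is satisfiable, and $\Phi^*\ge m+1$ otherwise. Since $m$ is polynomially bounded, both assertions follow. ∎

## IV. Proof of Theorem 3

Both parts use heavy states to close off almost all destinations of a few light ones. Write $(c,r)$ for the site $c+rL$, where $|c|\le R$ and $L>2R$. Call two rows *adjacent* if their difference is a nonzero element of $\mathcal Z_0-\mathcal Z_0$. Two such sites collide exactly when they lie in the same column and in adjacent rows.

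**Definition 7.** A *layout* with parameter $\Lambda\ge2$ consists of a set of sites called *walls*, no two of which collide, and $N$ further sites called *clients*. Each client has a positive integer *radius* $\ell$. Its *zone* consists of the sites of its row at distance less than $\Lambda\ell$ from it. Zones must lie in $|c|\le R$ and contain no walls.

A site is *open* if it is not a wall and collides with no wall. A *placement* sends every client to an open site of its zone, with no collisions among the chosen sites. It is *cheap* if no client moves farther than its radius.

**Lemma 8.** Take the walls and clients as states. Give each wall weight $\Lambda^2$ and each client of radius $\ell$ weight $\ell^{-2}$. For a suitable $L$ polynomial in $R$, a cheap placement implies $\Phi^*\le N$, and the absence of any placement implies $\Phi^*\ge\Lambda^2$.

*Proof.* Choose $L>2R$ so that the bound (1) is at least $\Lambda^2$. A cheap placement has no collisions and costs at most one per client. Conversely, a strategy of cost less than $\Lambda^2$ has no collisions, moves no wall, and keeps every client in its zone. It therefore gives a placement. ∎

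*Proof of Theorem 3(a).* After a shift, the least value of $Z_0$ is $0$. Let $M$ be the largest value and $a$ a value strictly between them. We use only the rows
$$h(2i)=iM,\qquad h(2i+1)=iM+a,$$
and refer to $h(r)$ simply as row $r$. The difference $h(r+1)-h(r)$ is $a$ or $M-a$, while $h(r+2)-h(r)=M$ and $h(r+3)-h(r)>M$. So rows $r$ and $r'$ are adjacent exactly when $|r-r'|\in\{1,2\}$, whatever the other values of $Z_0$ may be.

Take a formula with variables $1,\dots,\nu$ in which each clause is all positive or all negative. Satisfiability of such formulas is NP-hard, for instance by [10]. Repeat every clause $\nu+1$ times. For a suitable $Q$, assign the positive copies to distinct rows among $8,12,\dots,4Q$, and the negative copies to distinct rows among $-8,-12,\dots,-4Q$. Put
$$\ell_2=8\Lambda(Q+1),\qquad \ell_3=2\Lambda\ell_2(\nu+1),\qquad R=\Lambda\ell_3,\qquad c_v=2\Lambda\ell_2v .$$

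*Clients.* Each clause copy has a client of radius $\ell_3$ in column $0$ of its row. Each variable $v$ has a client $(v,r)$ in every odd row $r$ with $|r|\le4Q+3$.

- If $|r|\equiv1\pmod 4$, the client is *wide*. It has radius $\ell_2$ and lies in column $c_v$.
- If $|r|\equiv3\pmod 4$, the client is *narrow*. It has radius $1$ and lies in column $c_v+2\Lambda r$.

*Special columns.* Put $E_v(0)=c_v$, and put $E_v(s\pm1)=c_v+2\Lambda s\pm1$ for each narrow row $s$. This defines $E_v(j)$ for every even $j$ with $|j|\le4Q+4$.

The column $E_v(j)$ meets the zones of the clause clients, of the wide clients of $v$, and, when $j=s\pm1$, of the narrow client $(v,s)$. It meets no other zone, and it lies within the radius of each of these clients.

*Walls.* By default, each column $|c|\le R$ has walls in all rows congruent to $2$ modulo $4$. Such a column has no open site. The special columns are modified as in the table, where $s>0$ is a narrow row. For $j<0$, reflect the rows.

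| Column | Walls removed | Wall added | Open for clients in rows |
|---|---|---|---|
| $E_v(0)$ | $-2,\ 2$ | none | $-1,\ 1$ |
| $E_v(s-1)$, if row $s-3$ holds a clause containing $v$ | $s-9,\ s-5,\ s-1$ | $s-8$ | $s-3,\ s-2,\ s$ |
| $E_v(s-1)$, otherwise | $s-1$ | none | $s-2,\ s$ |
| $E_v(s+1)$ | $s-5,\ s-1,\ s+3$ | $\max(s-4,0)$ | $s,\ s+1,\ s+2$ |

The last column refers only to clients whose zones meet the column in question. To verify it, note that between consecutive walls in rows $r<r'$, the open rows are $r+3,\dots,r'-3$.

The walls in each column remain at least three rows apart. Each added wall lies in row $0$, which has no client, or in a narrow row other than $s$, so it lies in no zone. Finally, we discard the walls in rows $|r|>4Q+6$, which affect no client.

*Placements.* The client $(v,r)$ can use only the columns $E_v(r-1)$ and $E_v(r+1)$, and two consecutive clients of $v$ cannot share a column. Hence the choices of these clients are described by a single even number $g_v$ with $|g_v|\le4Q+4$. The client $(v,r)$ uses $E_v(r+1)$ if $r>g_v$, and $E_v(r-1)$ if $r<g_v$.

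A clause client in row $t>0$ has two kinds of options.

1. It can use $E_v(t)$, for any $v$. This avoids collisions exactly when $g_v=t$.
2. It can use $E_v(t+2)$, for $v$ in its clause. Row $t$ is adjacent to $t+1$ but not to $t+3$, so this avoids collisions exactly when $g_v>t+1$.

Rows $t<0$ are symmetric. Clause clients never collide with one another.

If the formula is satisfiable, take $g_v=4Q+4$ for true variables and $g_v=-(4Q+4)$ for false ones. Every clause client then has an option of the second kind, so there is a cheap placement.

Conversely, given a placement, declare $v$ true when $g_v>0$. At most $\nu$ clause clients use options of the first kind. Every clause therefore has a copy that uses the second kind, and so has a true literal.

By Lemma 8 it is NP-hard to distinguish $\Phi^*\le N$ from $\Phi^*\ge\Lambda^2$. Here $N$ is polynomial in the size of the formula, and $n=O(QR)=O(\Lambda^3N^3)$. Taking $\Lambda$ to be a sufficiently high fixed power of $N$ gives $\Lambda^2/N>n^{2/3-\epsilon}$. ∎

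The exponent $2/3$ arises from the three nested scales $1,\ell_2,\ell_3$. If the three noise values may depend on the instance, one scale is enough.

*Proof of Theorem 3(b).* View $\mathbb Z^2$ as the triangular lattice, with neighbors differing by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. Let $Z_0$ be uniform over $\{0,1,M\}$, and identify $(u,w)$ with the row $u+Mw$. For $M$ large compared with the region we use, adjacency of rows is exactly adjacency in the lattice.

Call $(u,w)$ a *center* if $u\equiv w\pmod3$. No two centers are adjacent, and the remaining points form a honeycomb graph $H$. The three centers adjacent to a vertex of $H$ span a triangle. These triangles tile the plane, and adjacent vertices of $H$ correspond to triangles with a common side.

Take a grid formula from Lemma 6. By repeatedly eliminating pure literals, we may assume that every variable occurs with both signs. The graph joining clauses to their variables has maximum degree three and is a subgraph of a tilted square grid. Contracting one parallel class of edges of $H$ gives the square grid. Undoing these contractions therefore produces a subdivision of our graph in a polynomially bounded region of $H$. Let $V$ be its vertex set.

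Partition the edges of the subdivision into *pieces*. Two edges at a variable that lead to occurrences of the same sign form one piece, and every other edge is a piece by itself. Each variable lies in one positive and one negative piece. Number the pieces $1,\dots,P$, and put $R=\Lambda P$.

In each row of $V$, put a client of radius $P$ in column $0$. In each column $|c|\le R$, put walls at all centers adjacent to $V$. For $1\le c\le P$, however, omit the centers adjacent to a vertex of piece $c$.

The triangles of a piece form a rhombus or a trapezoid. By convexity, no other triangle has all three corners in that figure. So a client's row is open in column $c$ exactly when $1\le c\le P$ and the client belongs to piece $c$. A placement thus lets each vertex choose a piece containing it, subject to the rule that adjacent vertices do not choose the same piece. Every placement is cheap.

Given a placement, make a variable true when it chooses its negative piece. A clause chooses the piece containing the last edge of the path from one of its variables. The preceding vertex must then choose its other piece, and so on back along the path. The variable therefore chooses the piece of the opposite sign, and the literal is true.

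Conversely, take a satisfying assignment. Let each variable choose the piece of its false literal, and let each clause choose a piece on the path of a true literal. Let each interior vertex of a path choose the piece towards the variable if the literal is true, and towards the clause otherwise. This is a placement.

Lemma 8 again gives the gap $\Lambda^2/N$, now with $n=O(\Lambda PN)$. Taking $\Lambda$ to be a sufficiently high fixed power of the size of the formula makes the gap exceed $n^{2-\epsilon}$. ∎

## V. Proof of Theorem 4

Our approach is to cut the line into overlapping intervals of length $O(L/\epsilon)$, solve each one exactly, and splice the solutions. Splicing multiplies the cost of each state in an overlap by at most a constant. For a good choice of cuts, the overlaps carry only a small fraction of the optimal cost.

By shifting the noise and, if necessary, reflecting the line, we may assume that $Z\in\{0,L\}$ and $q=\Pr(Z=L)\le1/2$. Then
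$$\pi_\delta(t)=K(1-q)\,(t+\delta(t))^2+Kq\,(t+\delta(t+L))^2. \tag{2}$$
Put $\alpha=KqL^2$ and $\beta=K(1-q)L^2$, so that $\alpha\le\beta$.

**Lemma 9.** Every optimal strategy moves each state by less than $\min(3L,n)$.

*Proof.* To *clear* a site $t$, set $\delta(t)=\delta(t+L)=-t$. This makes the price of $t$ zero and changes no other prices except those of $t\pm L$. Let $x$ have the largest displacement $\Delta$.

Suppose $\Delta\ge n$. Among the $2n-1$ sites within distance $n-1$ of $x$, there is a site $t$ such that no other state is sent to $t\pm L$. Clearing $t$ and sending $x$ there lowers the cost, a contradiction.

Suppose $\Delta\ge3L$. Since $x$ does not prefer the sites $x\pm L$, their prices are at least $\Delta^2-L^2\ge2\Delta L+L^2$. Clear the site $x$, and send to it both the state $x$ and all states previously sent to $x\pm L$. Each of the latter pays at most $2\Delta L+L^2$ more in transportation and saves at least that much in price. The state $x$ gains strictly, again a contradiction. ∎

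**Lemma 10.** If $\mathcal X$ lies in an interval of length $kL$, where $k\ge1$ is an integer, an optimal strategy can be computed in time $n^{O(k)}$ times a polynomial in the input length.

*Proof.* An optimal $T$ is nondecreasing on $\mathcal X$, as in the continuous problem [1], [11]. Indeed, each $T(x)$ minimizes $(t-x)^2+\pi_\delta(t)$, and adding the resulting inequalities for two states gives $(T(x)-T(x'))(x-x')\ge0$.

By Lemma 9, after a translation we may assume $T(\mathcal X)\subseteq[0,k'L)$, where $k'=k+7$. Describe $T$ by its counting function $G(t)=|\{x:T(x)\le t\}|$. For $-1\le c<L$, let $G_c$ be the vector $(G(c+rL))_{0\le r<k'}$. The constraints on these vectors are
$$G_{c-1}\le G_c,\quad G_{-1}(0)=0,\quad G_{-1}(r)=G_{L-1}(r-1)\ \ (r\ge1),\quad G_{L-1}(k'-1)=n.$$

The pair $G_{c-1},G_c$ determines which states go to each site of the column $c+L\mathbb Z$. An observation $y$ can come only from the sites $y$ and $y-L$, which lie in the same column. The best $\delta(y)$ is found by minimizing a quadratic in one integer variable. Hence the total cost is a sum over columns of easily computed functions of $(G_{c-1},G_c)$.

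By Lemma 9, only $O(n^2)$ known columns can receive states, and $G_c=G_{c-1}$ in all others. For each of the at most $(n+1)^{k'}$ choices of $G_{-1}$, what remains is a shortest path problem with $O(n^2)$ layers of at most $(n+1)^{k'}$ vertices. ∎

Call a set of sites *free* if no two of its elements collide. The next lemma passes from one free set to another. It relies on the fact that a site $t$ can collide only with $t-L$ and $t+L$.

**Lemma 11.** Let $A$ and $B$ be finite free sets, and let $Y$ be a finite set of integers. Suppose each $x\in Y$ is given sites $a_x\in A$ and $b_x\in B$ with
$$\rho_x:=\max(|a_x-x|,|b_x-x|)\le3L.$$
Then one can construct in polynomial time a free set $S$ such that:

(i) every $x\in Y$ is within distance $10\rho_x$ of $S$;

(ii) the elements of $S$ below $-13L$ belong to $A$, and those above $13L$ belong to $B$;

(iii) if $s\in S\setminus(A\cap B)$, then $s\pm1\notin S$.

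*Proof.* Put $F=A\cap B$. We first thin out $Y$, as in the Vitali covering lemma. Scan $Y$ in order of nondecreasing $\rho_x$, and *select* $x$ if it is at distance more than $8\rho_x$ from $F$ and from every point selected earlier. If $x$ is selected, then $a_x,b_x\notin F$. Hence $a_x\ne b_x$ and $\rho_x\ge1$.

Each selected $x$ will hold a site $s_x$ in $I_x=[x-2\rho_x,x+2\rho_x]$, and $S$ will consist of $F$ and these sites. Two selected points are more than $8\max(\rho_x,\rho_{x'})$ apart. So, however the sites are chosen,
$$\text{every element of }S\text{ other than }s_x\text{ is at distance more than }4\rho_x\text{ from }s_x. \tag{3}$$
This gives (iii). An unselected $x$ is within $8\rho_x$ of $F$ or of a selected $x'$ with $\rho_{x'}\le\rho_x$, which gives (i).

Initially let $s_x=a_x$ for $x<0$ and $s_x=b_x$ for $x\ge0$. Since $A$ and $B$ are free and contain $F$, every collision is between sites $s_x,s_{x'}$ where one of $x,x'$ is negative and the other is not. For such a pair, $|x|,|x'|\le7L$.

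We remove the collisions one at a time without creating new ones. Take a remaining collision, and name its points so that
$$\rho_x\le\rho_{x'},\qquad s_{x'}=s_x+\sigma L,\qquad \sigma\in\{-1,1\}.$$
If $t\in I_x$ and $t\ne s_x$, then $t+\sigma L$ differs from $s_{x'}$ and is within $4\rho_{x'}$ of it. By (3), $t+\sigma L\notin S$. So it suffices to find such a $t$ with $t-\sigma L\notin S$ as well.

Let $u$ be an element of $\{a_x,b_x\}$ different from $s_x$. If $u-\sigma L\notin S$, take $t=u$. Otherwise, note that $u-\sigma L\notin F$, because $u$ lies in a free set containing $F$. By (3), neither neighbor of $u-\sigma L$ is in $S$. Both $u-1$ and $u+1$ lie in $I_x$, and we take for $t$ one that differs from $s_x$.

After moving $s_x$ to $t$, this site is in no collision. Repeating the step makes $S$ free. Only sites with $|x|\le7L$ are moved, and they remain in $[-13L,13L]$. Together with the initial choice, this gives (ii). ∎

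We now pass from free sets to strategies, whose second-stage costs need not vanish.

**Lemma 12.** Let $W\subseteq[-55L,55L]$ be a set of states. Let $(T_1,\delta_1)$ and $(T_2,\delta_2)$ be strategies that move each $x\in W$ by at most $3L$, with costs $f_1(x)$ and $f_2(x)$. One can construct in polynomial time a map $T:W\to[-58L,58L]$ and a map $\delta$, equal to $\delta_1$ below $-50L$ and to $\delta_2$ above $50L$, such that
$$(T(x)-x)^2+\pi_\delta(T(x))\le100\,(f_1(x)+f_2(x))\qquad\text{for all }x\in W.$$

*Proof.* For a free set $C$, define $\delta_C(y)=-(y-L)$ if $y-L\in C$, and $\delta_C(y)=-y$ otherwise. By (2), its prices are
$$\pi_C(t)=\alpha\,\mathbf 1[t\notin C]+\beta\,\mathbf 1[t-L\in C],$$
and they vanish on $C$.

Let $A$ be the set of $t\in T_1(W)$ for which both $|t+\delta_1(t)|$ and $|t+\delta_1(t+L)|$ are less than $L/2$. This set is free, since $-\delta_1(t+L)$ cannot be at distance less than $L/2$ from both $t$ and $t+L$. For $t\in T_1(W)$, Eq. (2) gives
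$$t\notin A\ \Rightarrow\ \pi_{\delta_1}(t)\ge\alpha/4,\qquad\quad t-L\in A\ \Rightarrow\ \pi_{\delta_1}(t)\ge\beta/4. \tag{4}$$
In particular, $\pi_A(t)\le8\pi_{\delta_1}(t)$. Define $B$ from $(T_2,\delta_2)$ in the same way.

For $x\in W$, write
$$a_x=T_1(x),\quad b_x=T_2(x),\quad \rho_x=\max(|a_x-x|,|b_x-x|),\quad \bar f=f_1(x)+f_2(x).$$
Then $\rho_x^2\le\bar f$. Let $Y$ consist of the states in $W$ with $a_x\in A$, $b_x\in B$ and $\rho_x^2\le\alpha$. By (4), every $x\in W\setminus Y$ has $\bar f\ge\alpha/4$.

If $\alpha\ge1$, take $S$ from Lemma 11. If $\alpha<1$, then $\rho_x=0$ on $Y$, and we take $S=A\cap B$, which also satisfies (i)–(iii). Put
$$C=S\ \cup\ \{t\in A:t<-14L\}\ \cup\ \{t\in B:t>14L\}.$$
By (ii), $C$ is free. It coincides with $A$ below $-14L$, with $S$ on $[-14L,14L]$, and with $B$ above $14L$. Let $\delta=\delta_C$ on $[-50L,50L]$, and define it elsewhere as in the statement.

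If $x<-18L$, put $T(x)=a_x$, so that $a_x<-15L$. Each of the two values of $\delta$ that enter the price of $a_x$ comes from $\delta_1$ or $\delta_C$. Also $\pi_C(a_x)=\pi_A(a_x)$. Hence
$$\pi_\delta(a_x)\le\pi_{\delta_1}(a_x)+\pi_A(a_x)\le9\pi_{\delta_1}(a_x),$$
and $x$ pays at most $9\bar f$. If $x>18L$, put $T(x)=b_x$ and argue in the same way.

Now let $|x|\le18L$. Every site within $30L$ of $x$ has $\pi_\delta=\pi_C$. We use the first of the following cases that applies.

1. Suppose $x\in Y$. Send $x$ to the nearest element of $S$. By (i), it pays at most $100\rho_x^2\le100\bar f$.

2. Suppose $a_x-L\in A$ or $b_x-L\in B$. Then $\bar f\ge\beta/4$ by (4). Leave $x$ in place, where it pays at most $\alpha+\beta\le8\bar f$.

3. Suppose $a_x-L\notin C$ or $b_x-L\notin C$. Send $x$ to the corresponding site $a_x$ or $b_x$. It pays at most $\rho_x^2+\alpha\le5\bar f$.

4. Otherwise $a_x-L\in C\setminus A$ and $b_x-L\in C\setminus B$. By (ii), $a_x-L\ge-13L$ and $b_x-L\le13L$. Since $|a_x-b_x|\le6L$, one of these two sites, call it $s$, lies in $[-13L,13L]$. Then $s\in S\setminus(A\cap B)$, which implies $\alpha\ge1$. By (iii), $s+1\notin S$, and therefore $s+1\notin C$. Send $x$ to $s+1+L$. It pays at most
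$$(\rho_x+1)^2+\alpha\le2\rho_x^2+3\alpha\le14\bar f.$$

In each case the required bound holds. ∎

We can now give the algorithm. A state is *near* a cut if it is within distance $55L$ of it.

> **Algorithm 1**
>
> 1. Put $k=\lceil199/\epsilon\rceil$. Perform steps 2–4 for each $r=0,\dots,k-1$.
> 2. Place cuts at $c_j=120L(jk+r)$, $j\in\mathbb Z$. Subproblem $j$ consists of the states in $[c_j-55L,\ c_{j+1}+55L]$, with the weights of the states near a cut multiplied by $100$.
> 3. Solve each nonempty subproblem exactly by Lemma 10.
> 4. At each cut that has states near it, splice the two neighboring solutions by Lemma 12, with the origin translated to the cut. Elsewhere keep the solutions of the subproblems.
> 5. Return the cheapest of the $k$ strategies.

*Proof of Theorem 4.* For each $r$ there are at most $2n$ nonempty subproblems, each contained in an interval of length $O(kL)$. This gives the stated running time. By Lemma 9, their solutions satisfy the hypothesis of Lemma 12.

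A splice changes $\delta$ only within $50L$ of its cut. A state that is not near any cut produces observations more than $51L$ from every cut, so it pays what it paid in its subproblem. A state near a cut produces observations within $59L$ of that cut, so the other splices do not affect it. It pays at most $100$ times the sum of its costs in its two subproblems. Consequently, the cost $\Phi_r$ of the strategy built for $r$ is at most the sum of the optimal costs of the subproblems.

Let $f^*(x)$ be the cost of $x$ under an optimal strategy for the whole instance, and let $O_r$ be the set of states near a cut. Using this strategy in every subproblem gives
$$\Phi_r\le\Phi^*+199\sum_{x\in O_r}p_xf^*(x).$$
The sets $O_0,\dots,O_{k-1}$ are disjoint. Hence some $r$ has $\Phi_r\le(1+199/k)\Phi^*\le(1+\epsilon)\Phi^*$. ∎
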